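# Small Bounded Proofs Generalize: Convergence Thresholds for Monotone Summaries over Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checkers in the style of IC3 and Spacer prove a recursive program safe for ever larger bounds on the call stack, hoping that these bounded proofs lead to an inductive one. For Boolean programs, the pigeonhole principle justifies this hope. We justify it for linear real and integer arithmetic, provided the summaries grow monotonically with the bound and stay small. Size is measured by *width*: the number of hyperplanes and divisibility tests used, with no restriction on their coefficients. We show that a sufficiently deep bounded proof of width $s$ yields an inductive proof of width $(k+1)s$ with real coefficients, where $k$ is the maximum number of parameters of a procedure.

Over the reals, a depth doubly exponential in a polynomial of $s$ suffices for a fixed program, the coefficients can be taken algebraic, and the result extends to polynomial summaries of bounded degree. This gives a gap theorem: either a real program has an inductive linear proof, or its depth-$n$ proofs have width at least $(\log\log n)^{\Omega(1)}$. If only the constant terms of the summaries vary, the threshold is singly exponential in both theories and the inductive proof is rational. Examples show that both exponential heights are optimal, that irrational coefficients can be unavoidable, and that monotonicity cannot be dropped.

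## 1 Introduction

We study the *convergence* of SMT-based model checking. The algorithm RecMC of Komuravelli, Gurfinkel and Chaki [1], which underlies Spacer, follows IC3 [2] and GPDR [3] in working with increasing bounds $n$ on the call stack. For each bound it builds a chain $F_0\subseteq\dots\subseteq F_n$ of over-approximate procedure summaries, called *frames*, that rules out counterexamples of depth $n$. It succeeds when a frame is inductive. The method rests on the belief that a simple argument for a deep bound must reflect an argument for all bounds.

For Boolean programs the belief is correct. There are finitely many states, so a long chain repeats a frame. This is the source of the polynomial bound in [1]. For arithmetic, counting fails. Even the frames $x\le 1-2^{-b}$ never repeat, and their slopes may drift as well as their constants. The existing remedies either confine lemmas to a slowly growing finite set [5, 6], or try to keep them simple without a convergence guarantee [4, 7]. They leave a basic question open: *do simple bounded proofs with unrestricted coefficients imply that an inductive proof exists?*

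We answer this question positively and bound the depth that is needed. Call the number of hyperplanes and divisibility tests in a frame its *width*. Our main observation is that, as far as frames of width $s$ are concerned, an arithmetic program behaves like a finite-state one. If no limit of such frames is an inductive proof, then finitely many concrete states witness the failure of them all. The Boolean counting argument applies to these states.

The table lists the resulting thresholds for a fixed program and linear frames. A bounded proof with more frames of width $s$ than the threshold implies an inductive proof.

| Domain | What may vary | Threshold | Lower bound | Coefficients of the proof |
|---|---|---|---|---|
| reals | all coefficients | $2^{2^{s^{O(1)}}}$ | $2^{2^{\Omega(s)}}$ | real algebraic |
| integers | all coefficients and moduli | finite | $2^{2^{\Omega(s)}}$ | real |
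| reals | constant terms only | $2^{s^{O(1)}}$ | $2^{\Omega(s)}$ | rational |
| integers | constant terms only | $2^{O(s)}$ | $2^{\Omega(s)}$ | integer |

Our contributions are:

- (a) a limit theorem for both theories of [1] (Section 4);
- (b) an explicit threshold over the reals, which gives a gap theorem and a convergence guarantee for RecMC extended by a limit check (Section 5);
- (c) singly exponential thresholds when only constant terms vary (Section 5);
- (d) lower bounds, and a proof that the limit theorem fails for non-monotone sequences of summaries (Section 6).

We give no explicit upper bound in the second row of the table. The thresholds are also far too large to serve as stopping rules. Their purpose is to identify what can obstruct convergence.

## 2 Overview

We illustrate the results on a program with procedures Lo, Hi and Main. Let $T(x,y)=(3x+2y,\,4x+3y)$. Written as Horn clauses over pairs $p,q$, the program is

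$$
\begin{aligned}
&\mathrm{Lo}(1,0), && \mathrm{Lo}(Tp)\leftarrow\mathrm{Lo}(p), && \mathrm{Lo}(p+q)\leftarrow\mathrm{Lo}(p),\mathrm{Lo}(q),\\
&\mathrm{Hi}(0,1), && \mathrm{Hi}(Tp)\leftarrow\mathrm{Hi}(p), && \mathrm{Hi}(p+q)\leftarrow\mathrm{Hi}(p),\mathrm{Hi}(q),\\
&\mathrm{Main}\leftarrow\mathrm{Lo}(p),\mathrm{Hi}(p).
\end{aligned}
\tag{1}
$$

The property is that Main never returns.

The map $T$ acts on slopes by the increasing function $g(\lambda)=(4+3\lambda)/(3+2\lambda)$, which attracts all nonnegative slopes to $\sqrt2$. Put $\lambda_b=g^b(0)$ and $\mu_b=g^b(2)$. A bounded proof of any depth is obtained by taking Main to be empty and

$$
\mathrm{Lo}_b:\ x>0\wedge 0\le y\le\lambda_b x,\qquad
\mathrm{Hi}_b:\ x\ge0\wedge y>0\wedge y\ge\mu_b x .
\tag{2}
$$

Each frame uses four lines. None is inductive. In fact, the program has no linear proof with rational coefficients, so RecMC cannot prove it safe with any linear interpolation procedure. Yet the frames converge to a proof:

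$$
\mathrm{Lo}:\ x>0\wedge 0\le y<\sqrt2\,x,\qquad \mathrm{Hi}:\ x\ge 0\wedge y>\sqrt2\,x .
$$

Three issues arise in general.

First, one hyperplane can turn into several. As $b\to\infty$, the half-plane $y\le bx$ converges pointwise to $x>0\vee(x=0\wedge y\le0)$. We describe such limits by lexicographic tests called *flags*.

Second, an algorithm only ever holds a finite chain, whose members need not be near any limit. We therefore argue from the other side. We assume that no limit is a proof and use compactness to collect finitely many states that refute every candidate.

Third, compactness gives no bound. Moreover, two hyperplanes can be arbitrarily close and still disagree on an important state. We cover the space of flags one level at a time, and express the required precision by a first-order formula over the reals. Quantifier elimination then bounds it.

## 3 Preliminaries

**Programs.** We use the logical representation of [1]. Each procedure $P$ of a program $\mathcal A$ has parameters, which record input and output values, together with local variables and a body $\beta_P$. The body is a quantifier-free formula in which call atoms $\Sigma_Q(\bar y)$ occur only positively. Arguments of calls are variables; terms in our examples abbreviate locals. The safety property is a quantifier-free formula over the parameters of the main procedure.

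A *real program* uses polynomial constraints with rational coefficients, interpreted over $\mathbb R$. It is an *LRA program* if they are linear. Linear formulas with rational coefficients are valid over $\mathbb Q$ exactly when they are valid over $\mathbb R$. An *integer program* uses linear integer arithmetic (LIA).

Let $k\ge1$ bound the number of parameters of a procedure. Let $L\ge2$ be the length of the program and property, with coefficients in binary and exponents in unary.

**Proofs.** A *state* is a pair $(P,x)$, where $x$ lists values of the parameters of $P$, padded with zeros to length $k$. It is *bad* if $P$ is the main procedure and $x$ violates the property. A *frame* is a set of states.

Fix values for all variables of $P$, and a set of calls in $\beta_P$ whose truth makes $\beta_P$ true. These data form a *rule*. Its *head* is the resulting state of $P$, and its *premises* are the states of the chosen calls. Let $\mathrm{Post}(F)$ be the set of heads of rules whose premises lie in $F$. The bounded semantics is $[\![\mathcal A]\!]^b=\mathrm{Post}^{b+1}(\emptyset)$, and the semantics $[\![\mathcal A]\!]$ is the union of these sets.

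A *violation* of $F$ is either a bad state in $F$, or a rule with premises in $F$ and head outside $F$. A *proof* is a frame without violations. A *bounded proof of depth $n$* is a chain

$$
\mathrm{Post}(\emptyset)\subseteq F_0\subseteq F_1\subseteq\dots\subseteq F_n,\qquad \mathrm{Post}(F_b)\subseteq F_{b+1}\quad(b<n),
$$

in which $F_n$ has no bad state. Frames with different indices are counted separately.

Every iteration of RecMC that establishes bounded safety produces such a chain. Its frame $F_b$, written $O_\sigma^b$ in [1], is the conjunction of the summary facts at all bounds $b'\ge b$, so the frames increase with $b$. A fact at bound $b'$ follows from the body and $F_{b'-1}$, which is afterwards only strengthened. This gives the inclusions for $\mathrm{Post}$.

**Width.** Fix a degree $\delta\ge1$, with $\delta=1$ for integer programs. Let $\xi(x)\in\mathbb R^e$ list the monomials of degree at most $\delta$ in $k$ variables. For linear summaries, $e=k+1$.

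A *test* is a function $x\mapsto\operatorname{sign}(a\cdot\xi(x))$ with $a\in\mathbb R^e$. For integer programs, the truth value of a constraint $d\mid a\cdot x+c$ with integer data is also a test. A *table* $\tau$ on $s$ tests assigns to each procedure a set of $s$-tuples of outcomes.

A frame $F$ has *width at most $s$* if there are $s$ tests and a table $\tau$ such that $(P,x)\in F$ exactly when the tuple of outcomes at $x$ lies in $\tau(P)$. Width is at most the number of atoms in any formulas defining $F$, and it ignores the size of the coefficients.

## 4 Limits of Summaries

Let $S$ consist of the unit vectors of $\mathbb R^e$ and the zero vector. A *flag* is a sequence $v=(v_1,\dots,v_e)$ of pairwise orthogonal members of $S$. Its sign $\operatorname{sgn}_v(x)$ is the sign of the first nonzero number among

$$v_1\cdot\xi(x),\ \dots,\ v_e\cdot\xi(x),$$

and is $0$ if all of them vanish. A *limit frame* is defined by a table and $s$ flags, which take the place of the tests. It has width at most $es$.

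Every pointwise limit of sign tests is the sign of a flag. Every pointwise limit of divisibility tests defines a coset or the empty set. These facts lead to our first result. All proofs are in the Appendix.

**Theorem 1.** *Let $\mathcal A$ be a real or integer program and let $s\ge1$. There is a number $N$ with the following property. If a bounded proof for $\mathcal A$ has more than $N$ frames of width at most $s$, then $\mathcal A$ has a proof of width at most $es$, with real coefficients. For a real program, the coefficients can be chosen algebraic.*

The small frames need not be consecutive, and the remaining frames may be arbitrary. Conversely, a proof gives bounded proofs of the same width at every depth. Thus *a program has a proof of finite width if and only if it has bounded proofs of constant width at all depths*, where real coefficients are allowed on both sides.

The same compactness applies to exact summaries.

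**Corollary 1.** *If $[\![\mathcal A]\!]^b$ has width at most $s$ for infinitely many $b$, then $[\![\mathcal A]\!]$ has width at most $es$. For a real program, a definition of $[\![\mathcal A]\!]$ with algebraic coefficients is then computable from $\mathcal A$, $\delta$ and $s$.*

## 5 Convergence Thresholds

**Arbitrary coefficients.** Our main theorem makes Theorem 1 effective over the reals. It also preserves the Boolean structure of the frames.

**Theorem 2.** *Let $\mathcal A$ be a real program and let $\tau$ be a table on $s\ge1$ tests. Either some limit frame with table $\tau$ is a proof, or every bounded proof has at most*

$$
2^{2^{(Lse)^{O(e)}}}
$$

*frames definable with table $\tau$. For real programs, the number $N$ of Theorem 1 can be taken of the same form.*

The constant in $O(e)$ is absolute. Solving for $s$ gives a gap in the possible growth of bounded proofs.

**Corollary 2 (Gap).** *Fix a real program and a degree $\delta$. Exactly one of the following holds.*

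1. *The program has a proof of finite width, and hence bounded proofs of constant width at all depths.*
2. *In every bounded proof of depth $n$, all but $\sqrt n$ frames have width $\Omega\big((\log\log n)^{\gamma}\big)$.*

*Here $\gamma=\Omega(1/e)$, and the constant in the width bound depends on the program and on $\delta$.*

**RecMC with a limit check.** Theorem 2 suggests an addition to the inductiveness check of RecMC. Write each current frame in terms of the polynomials that occur in it, and read off its table. Then ask whether some limit frame with that table is a proof, and report SAFE if so. This question is a sentence over the reals, so it is decidable. Only tables produced by the run are examined.

**Corollary 3.** *Consider RecMC with the limit check on a fixed real program, with summary facts of degree at most $\delta$. The check is sound. If iteration $n$ finishes without a verdict, then all but $\sqrt n$ of its frames mention $\Omega((\log\log n)^\gamma)$ distinct polynomials.*

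This holds for every choice of interpolants and projections. As long as individual iterations terminate, drifting coefficients alone cannot make the extended algorithm diverge. The number of polynomials must grow.

**Fixed directions.** In several documented divergences of Spacer, lemmas recur with new constant terms [4]. When the width also stays small, the limit remains in the original theory and the threshold loses one exponential.

Fix a finite set $D$ of integer linear forms. For integer programs, also fix a finite set of divisibility tests that frames may use at no cost in width. A *$D$-frame of width $s$* is defined by a table from these tests and from the signs of $s$ expressions $a_j\cdot x-c_j$, with $a_j\in D$. The constants $c_j$ are real for LRA programs and integral for integer programs.

**Theorem 3.** *Fix an LRA or integer program and a set $D$ as above. There is a function $N_D$ with the following property. If a bounded proof contains more than $N_D(s)$ $D$-frames of width at most $s$, then some $D$-frame of width at most $s$ with rational constants is a proof. We can take $N_D(s)=2^{O(s)}$ for integer programs and $N_D(s)=2^{O(s^{k+1})}$ for LRA programs.*

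## 6 Lower Bounds

We now show that the main restrictions are necessary. Each part of the next theorem concerns one fixed safe program with linear constraints.

**Theorem 4.** *Parts 1–3 hold over both $\mathbb R$ and $\mathbb Z$. Part 4 holds over $\mathbb R$.*

1. *Some program has rational linear bounded proofs of depth $n$ and width $O(\log\log n)$, but no proof of finite width for any $\delta$.*
2. *Some program has bounded proofs of depth $n$ made of $D$-frames of width $O(\log n)$, for a fixed $D$, but no proof of finite width for any $\delta$.*
3. *Program (1) has rational linear bounded proofs of width 4 at every depth, but no linear proof with rational coefficients.*
4. *Some program has no linear proof, although it has an infinite sequence of rational linear frames of width 4 that meets every condition on bounded proofs except $F_b\subseteq F_{b+1}$.*

Parts 1 and 2 give the lower bounds in the table of Section 1. In particular, the exponent $\gamma$ in Corollary 2 cannot exceed 1, and Theorem 3 is tight for integer programs up to the constant in the exponent.

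Part 4 separates the monotone frames of RecMC from general sequences of interpolants. Small frames imply an inductive linear proof, while small interpolants need not.

## 7 Related Work

The closest result is the termination theorem for Boolean programs in [1]. Our thresholds extend its counting argument to arithmetic. Tsukada and Unno [9] identified and repaired failures of refutational completeness in versions of Spacer. That issue concerns the termination of a single iteration, and our results do not depend on it.

Jhala and McMillan [5] obtain convergence by restricting interpolants to a hierarchy of finite languages, and Terauchi and Unno [6] relax this restriction. Ball, Podelski and Rajamani [8] prove completeness relative to oracle-guided widening. The idea that simple interpolants generalize well is the basis of the method of Albarghouthi and McMillan [7], and global guidance [4] detects recurring lemma patterns in Spacer. Our theorems give a precise form of this idea, with simplicity measured without reference to coefficients. Feldman et al. [12] study the complexity of finding short invariants in the propositional setting.

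Classical completeness thresholds depend on quantities such as the diameter of a finite system [10]. Thresholds on input size have been studied for memory safety [11]. Ours depend on the size of the program and the width of the bounded proof.

Template methods search directly for a proof of a given shape [13]. Over the reals, a bound on the number of inequalities makes this search decidable [14]. Without such a bound, the existence of convex polyhedral invariants is undecidable, even for linear programs [15]. Our limit check is a template query, and enumerating templates would also find its answers. What we add is that deep bounded proofs *force* the query to succeed.

Several of our tools are known.

- The description of limits by flags is an elementary case of the Marker–Steinhorn theorem [16]. Our successive residuals resemble the decomposition of Frank and Tardos [17].
- Finite sets of rules are the samples of ICE learning [18].
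- Ramsey quantifier elimination [19] decides whether a relation in linear arithmetic has an infinite chain of pairwise related elements. Theorem 3 concerns finite chains and produces a fixed point.
- Irrational rotations are a standard obstruction to semilinear invariants; see [20].

To our knowledge, the thresholds and the gap theorem are new.

## 8 Conclusion

We have shown that deep monotone bounded proofs of small width imply inductive proofs, over both the reals and the integers. For a fixed real program the required depth is doubly exponential in a polynomial of the width. With fixed directions it is singly exponential in both theories. The cost in general is that the proof may need irrational coefficients and a factor $k+1$ more hyperplanes.

We have not determined whether Corollary 2 holds with $\gamma=1$. We also leave open how to compute limits cheaply enough for use in a solver.

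## References

1. A. Komuravelli, A. Gurfinkel, S. Chaki. SMT-based model checking for recursive programs. CAV 2014. arXiv:1405.4028.
2. A. R. Bradley. SAT-based model checking without unrolling. VMCAI 2011.
3. K. Hoder, N. Bjørner. Generalized property directed reachability. SAT 2012.
4. H. Govind V K, Y. Chen, S. Shoham, A. Gurfinkel. Global guidance for local generalization in model checking. CAV 2020.
5. R. Jhala, K. L. McMillan. A practical and complete approach to predicate refinement. TACAS 2006.
6. T. Terauchi, H. Unno. Relaxed stratification: a new approach to practical complete predicate refinement. ESOP 2015.
7. A. Albarghouthi, K. L. McMillan. Beautiful interpolants. CAV 2013.
8. T. Ball, A. Podelski, S. K. Rajamani. Relative completeness of abstraction refinement for software model checking. TACAS 2002.
9. T. Tsukada, H. Unno. Software model-checking as cyclic-proof search, POPL 2022; Inductive approach to Spacer, PLDI 2024.
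10. D. Kroening, O. Strichman. Efficient computation of recurrence diameters. VMCAI 2003.
11. T. Reinhard, J. Fasse, B. Jacobs. Completeness thresholds for memory safety of array traversing programs. arXiv:2305.03606.
12. Y. M. Y. Feldman, N. Immerman, M. Sagiv, S. Shoham. Complexity and information in invariant inference. POPL 2020.
13. M. Colón, S. Sankaranarayanan, H. Sipma. Linear invariant generation using non-linear constraint solving. CAV 2003.
14. D. Monniaux. On the decidability of the existence of polyhedral invariants in transition systems. arXiv:1709.04382.
15. D. Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146.
16. D. Marker, C. Steinhorn. Definable types in o-minimal theories. J. Symbolic Logic 59, 1994.
17. A. Frank, É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica 7, 1987.
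18. P. Garg, C. Löding, P. Madhusudan, D. Neider. ICE: a robust framework for learning invariants. CAV 2014.
19. P. Bergsträßer, M. Ganardi, A. W. Lin, G. Zetzsche. Ramsey quantifiers in linear arithmetics. POPL 2024.
20. N. Fijalkow, E. Lefaucheux, P. Ohlmann, J. Ouaknine, A. Pouly, J. Worrell. On the Monniaux problem in abstract interpretation. SAS 2019.
21. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

## Appendix A. Limits (Proof of Theorem 1 and Corollary 1)

We begin with three lemmas. A finite set $X$ of states *refutes* a class of frames if every frame in the class has a violation all of whose states lie in $X$.

**Lemma 1 (Counting).** *If $X$ refutes a class $\mathcal K$, then a bounded proof has at most $|X|+1$ frames in $\mathcal K$.*

*Proof.* The sets $F_b\cap X$ increase with $b$. If there were more such frames, two of them, $F_i$ and $F_j$ with $i<j$, would agree on $X$. Take a violation of $F_i$ within $X$. It is not a bad state, since $F_i\subseteq F_n$. So it is a rule with premises in $F_i$. Its head lies in $F_{i+1}\cap X\subseteq F_j\cap X=F_i\cap X$, a contradiction. ∎

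To *normalize* a vector, divide it by its Euclidean norm, leaving zero unchanged. Define the *residuals* of $a\in\mathbb R^e$ along a flag $v$ as follows:

- $u_1$ is the normalization of $a$;
- $u_{l+1}$ is the normalization of $u_l-(u_l\cdot v_l)v_l$.

The residual $u_l$ depends only on $a,v_1,\dots,v_{l-1}$, and is orthogonal to $v_1,\dots,v_{l-1}$.

Say that $x$ has *margin $r$* for $v$ if every number $v_l\cdot\xi(x)$ is zero or has absolute value at least $r\|\xi(x)\|$. Every point has some positive margin.

**Lemma 2 (Rounding).** *Suppose $\|u_l-v_l\|<r\le1$ for $l=1,\dots,e$. Then $\operatorname{sign}(a\cdot\xi(x))=\operatorname{sgn}_v(x)$ for every $x$ of margin $r$.*

*Proof.* Write $\xi=\xi(x)$. This vector is nonzero, because it includes the monomial 1. If $v_l\cdot\xi\ne0$, then

$$|(u_l-v_l)\cdot\xi|<r\|\xi\|\le|v_l\cdot\xi|,$$

so $u_l\cdot\xi$ has the sign of $v_l\cdot\xi$. If $v_l\cdot\xi=0$, then $u_l\cdot\xi$ has the sign of $u_{l+1}\cdot\xi$.

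It remains to show that $u_{e+1}=0$. If all $v_l$ are nonzero, they form a basis to which $u_{e+1}$ is orthogonal. If some $v_l$ is zero, then $\|u_l\|<1$, so $u_l$ and all later residuals vanish. ∎

Give the set of all frames the compact topology of pointwise convergence. Let $\mathcal C$ be the closure of the frames of width at most $s$.

**Lemma 3 (Closure).** *Every $G\in\mathcal C$ has width at most $es$. For a real program, $G$ is a limit frame with $s$ flags.*

*Proof.* The frame $G$ is the limit along an ultrafilter of frames given by a table and $s$ tests. There are finitely many tables and two kinds of test, so we may assume that the table and the kinds are fixed. Then $G$ is defined by that table from the pointwise limits of the tests.

For a sign test, successively let $v_l$ be the ultrafilter limit of the residual $u_l$. These limits exist because $S$ is compact, and they form a flag. Given $x$, choose a margin $0<r\le1$ for it. The hypothesis of Lemma 2 holds on a set in the ultrafilter, so the limit of the test at $x$ is $\operatorname{sgn}_v(x)$. This sign is determined by $e$ tests.

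The solution set of a divisibility test is closed under $(x,y,z)\mapsto x-y+z$. Pointwise limits preserve this property. The limit is therefore empty or a coset of a subgroup of $\mathbb Z^k$. By Smith normal form, a coset is defined by at most $k$ equations and divisibility constraints. ∎

**Main Proof.** If $\mathcal C$ contains a proof, Lemma 3 gives the conclusion for any $N$. Otherwise every member of $\mathcal C$ has a violation. A violation involves finitely many states, so the frames having it form an open set. Finitely many of these open sets cover $\mathcal C$. The states of the corresponding violations form a set $X$ that refutes $\mathcal C$. By Lemma 1, we can take $N=|X|+1$.

For a real program and a fixed table, the coefficient vectors that define proofs form a semialgebraic set defined over $\mathbb Q$. If it is nonempty, it contains an algebraic point. ∎

**Proof of Corollary 1.** The increasing frames $[\![\mathcal A]\!]^b$ converge pointwise to $[\![\mathcal A]\!]$. Hence $[\![\mathcal A]\!]\in\mathcal C$, and Lemma 3 applies. For a real program, $[\![\mathcal A]\!]$ is therefore the least limit frame with $s$ flags that is closed under $\mathrm{Post}$. For each table, this is a first-order condition on the flags. Quantifier elimination finds an algebraic solution. ∎

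## Appendix B. The Real Threshold (Proof of Theorem 2 and Its Corollaries)

We use the following form of quantifier elimination [21, Theorem 14.16].

> Consider a prenex formula over the reals with one free variable and quantifier blocks of sizes $m_1,\dots,m_\omega$. Suppose its polynomials have degree at most $d$, where $d\ge2$, and integer coefficients of at most $\beta$ bits. Then it has a quantifier-free equivalent whose integer coefficients have at most $\beta\,d^{\,O(m_1)\cdots O(m_\omega)}$ bits.

Fix $\tau$, and suppose that no limit frame with table $\tau$ is a proof. We construct a set that refutes all frames with table $\tau$.

A *prefix* of length $l\le e$ is a sequence $V=(V_1,\dots,V_l)$ of members of $S^s$ whose $j$-th components are pairwise orthogonal, for each $j\le s$. For $l<e$, let $S(V)$ be the set of $W\in S^s$ such that $VW$ is a prefix. This set is compact and nonempty. We use the distance

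$$\rho(U,W)=\max_j\|U_j-W_j\|.$$

A prefix $V$ of length $e$ consists of $s$ flags, and defines a limit frame $G(V)$ with table $\tau$.

Let $K_e(V,r)$ say that $0<r\le1$ and that $G(V)$ has a violation whose states have margin $r$ for all $s$ flags. For a prefix of length $l<e$, define

$$
K_l(V,r)\iff r>0\ \wedge\ \forall U\in S(V)\ \ \exists W\in S(V)\ \exists r'\ \big(\rho(U,W)+r\le r'\ \wedge\ K_{l+1}(VW,r')\big).
$$

Each $K_l$ is preserved when $r$ is decreased to a smaller positive number. Also, $K_l(V,r)$ implies $r\le1$.

**Step 1: every prefix satisfies $K_l(V,r)$ for some $r>0$.** We use downward induction on $l$. For $l=e$, the frame $G(V)$ has a violation, and its finitely many states have a common positive margin.

For $l<e$, choose for each $W\in S(V)$ a number $r_W>0$ with $K_{l+1}(VW,r_W)$. Finitely many of the open balls with center $W$ and radius $r_W/2$ cover $S(V)$. Let $r$ be the least of their radii. Every $U$ lies in one of these balls, and its center satisfies $\rho(U,W)+r\le r_W$.

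**Step 2: a lower bound on the precision.** Consider $K_0(r)$, the condition for the empty prefix. It is a first-order formula with $2e$ quantifier blocks. The last block includes the variables of a body, which witness the violation. Every block has size at most $se+L+1$. The degrees are at most $L+2e$, and the coefficients have $L^{O(1)}$ bits.

Thus $K_0(r)$ has a quantifier-free equivalent whose coefficients have at most

$$\beta=2^{(Lse)^{O(e)}}$$

bits. A nonzero polynomial with such coefficients has no root in $(0,2^{-\beta-1})$. The truth value of $K_0$ is therefore constant on this interval. By Step 1 and downward closure, it is true. Put $\eta=2^{-\beta-2}$, so that $K_0(\eta)$ holds.

**Step 3: the finite set of states.** We build a tree of pairs $(V,r)$, where $V$ has length $l$, $K_l(V,r)$ holds, and $r\ge\eta$. The root is the empty prefix with $r=\eta$.

At a node with $l<e$, choose a maximal subset of $S(V)$ whose points have pairwise distance at least $\eta$. By volume, it has at most $(3/\eta)^{se}$ points. For each of its points $U$, choose $W$ and $r'$ as in the definition of $K_l$, and add the child $(VW,r')$. Then:

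$$
\text{every }U'\in S(V)\text{ satisfies }\rho(U',W)<r'\text{ for some child }(VW,r').
\tag{3}
$$

Indeed, $U'$ is at distance less than $\eta\le r$ from a chosen point $U$, and $\rho(U,W)+r\le r'$. Note also that the numbers $r$ do not decrease along a branch.

At each leaf $(V,r)$, choose a violation as in $K_e(V,r)$. Let $X$ consist of the states of all these violations. Then

$$|X|\le(L+1)(3/\eta)^{se^2}\le 2^{2^{(Lse)^{O(e)}}}.$$

**Step 4: $X$ refutes every frame with table $\tau$.** Let $F$ be given by $\tau$ and vectors $a_1,\dots,a_s$. We descend the tree from the root. At a node $(V,r)$ of length $l$, the $(l+1)$-st residuals of $a_1,\dots,a_s$ are determined, and they form a member of $S(V)$. Move to the child that (3) provides for this member.

We arrive at a leaf $(V,r)$. For every $j$ and $l$, the $l$-th residual of $a_j$ is at distance less than $r$ from the $l$-th vector of the $j$-th flag. By Lemma 2, $F$ and $G(V)$ agree on all states of margin $r$. The violation chosen at this leaf is therefore a violation of $F$.

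Lemma 1 now proves the first assertion of Theorem 2. There are at most $2^{L3^s}$ tables on $s$ tests, and a frame with fewer tests can be padded. Summing over the tables proves the second assertion. ∎

**Proof of Corollaries 2 and 3.** For a suitable absolute constant $C$, the bound just obtained is at most $\sqrt n$ whenever

$$s\le\frac{(\log\log\sqrt n)^{1/(Ce)}}{Le}.$$

If there is no proof of finite width, at most $\sqrt n$ frames can have such a width. This is alternative 2 of Corollary 2. Alternative 1 excludes it for large $n$.

In Corollary 3, a successful check exhibits a proof, so the check is sound. If the check fails, Theorem 2 bounds the number of frames with each table that was checked. Sum over the checked tables on at most $s$ tests and use the same estimate. ∎

## Appendix C. Fixed Directions (Proof of Theorem 3)

All constants in this section may depend on the program, on $D$, and on the fixed divisibility tests. A *shape* consists of a table and directions $a_1,\dots,a_s\in D$. For a fixed shape, write $F_c$ for the frame with constants $c$.

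**Lemma 4 (Local Description).** *There are a finite set of integer affine forms and a modulus $M$, independent of $s$, with the following property. For a fixed shape, each condition below is determined by the signs of these forms on tuples of its variables, together with the residues of the variables modulo $M$ in the integer case.*

- *(i) On $(c,c')$: $\mathrm{Post}(F_c)\subseteq F_{c'}$, and $F_c$ has no bad state.*
- *(ii) On $(c,\nu)$, in the integer case: $F_c$ has no violation whose states all have maximum norm at most $\nu$.*

*Proof.* Include forms that determine the order of the constants. The failure of either condition is a finite disjunction. Each disjunct chooses a body and some of its calls, or the property, and fixes the test outcomes at each state involved.

Given the order of the constants, a tuple of sign outcomes is either contradictory or equivalent to at most two comparisons for each member of $D$. Hence each disjunct is an instance of one of finitely many formulas of the theory, each with a bounded number of free variables. Eliminate the quantifiers from these formulas. ∎

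We homogenize these forms with a coordinate $h$. We also add all coordinate forms and, in the real case, the forms $y_j-y'_j\pm\eta$ used below. This gives a central hyperplane arrangement in dimension at most $2s+2$, whose forms have bounded Euclidean norm.

Its closed cells are pointed cones. By Cramer's rule and Hadamard's inequality, their extreme rays have integer generators with entries of absolute value at most an integer $B=2^{O(s)}$.

Any point $z$ is a combination $\sum_i\lambda_i g_i$, with all $\lambda_i>0$, of such generators of its own closed cell. Every form is weakly of one sign on that cell. Consequently, *every positive combination of the same generators gives each form the same sign as $z$ does*.

**Integer programs.** Suppose $F_c$ has no violation within norm $B+1$. Decompose $z=(c,B+1,1)$, with coordinates $(y,\nu,h)$.

The generators with $h>0$ have total coefficient at most 1, so they contribute at most $B$ to $\nu$. Some generator $g$ therefore has $h=0$ and $\nu>0$. For $t\in\mathbb N$, the point $z+tMg$ has the same signs and residues as $z$. By Lemma 4(ii), its frame has no violation within norm $B+1+t$.

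As $t\to\infty$, each constant stays fixed or tends to $\pm\infty$. The frames thus converge pointwise to a $D$-frame of width at most $s$ with integer constants. A violation of the limit would be a violation for all large $t$. So the limit is a proof.

If there is no such proof, the states of norm at most $B+1$ therefore refute all $D$-frames of width at most $s$. There are at most $L(2B+3)^k=2^{O(s)}$ such states, and Lemma 1 applies.

**LRA programs.** Let $R$ be the set of fractions $p/q$ with $|p|\le4B^2$ and $1\le q\le4B^2$. Classify a frame by its shape and by the comparisons of its constants with the members of $R$.

We may restrict each table to the $O(s^k)$ sign vectors that actually occur. There are then $2^{O(s^{k+1})}$ classes. If the bounded proof has more $D$-frames of width at most $s$ than this, an earlier frame $F_c$ and a later frame $F_{c'}$ share a class. The pair $(c,c')$ satisfies condition (i).

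Put $\varepsilon=1/(2B)$. The set $R$ contains all multiples of $\varepsilon$ in $[-2B,2B]$. So for each $j$, one of the following holds:

- $|c_j-c'_j|\le\varepsilon$;
- both constants exceed $2B$;
- both constants are below $-2B$.

Decompose $z=(c,c',\varepsilon,1)$, with coordinates $(y,y',\eta,h)$. Let $g_1,\dots,g_m$ be the generators with $\eta=0$, listing those with $h=0$ first. Let $w$ be the sum of the remaining terms $\lambda_i g_i$.

These remaining terms have total coefficient at most $\varepsilon$. Hence all entries of $w$ have absolute value at most $1/2$. In particular, some $g_i$ with $i\le m$ has $h>0$.

For $t>0$, define

$$
z(t)=\sum_{i=1}^m t^i g_i+t^{m+1}w,\qquad c(t)=\frac{y(z(t))}{h(z(t))},\qquad c'(t)=\frac{y'(z(t))}{h(z(t))}.
$$

By Lemma 4, $(c(t),c'(t))$ satisfies (i). We claim that, for each $j$ and each real $\theta$, the numbers $c_j(t)-\theta$ and $c'_j(t)-\theta$ have the same sign for all small $t$. These signs are the first nonzero signs of $y_j-\theta h$ and of $y'_j-\theta h$ on the sequence $g_1,\dots,g_m,w$, or zero if there is none.

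*Case $|c_j-c'_j|\le\varepsilon$.* Then $|y_j-y'_j|\le\eta$ throughout the cell, so the two forms agree on $g_1,\dots,g_m$. Suppose they vanish on all of these. Then $\theta=y_j(g_i)/h(g_i)$ for a generator with $h>0$, so $\theta\in R$. The values on $w$ are then $c_j-\theta$ and $c'_j-\theta$. They have the same sign because the frames share a class.

*Case $c_j,c'_j>2B$.* All generators have $y_j\ge0$. Those with $\eta=0$ and $h>0$ contribute at most $B$ to $c_j$, and $w$ contributes at most $1/2$. Some generator with $\eta=h=0$ therefore has $y_j>0$. Such generators come first, so the first nonzero sign is positive. The same holds for $y'_j$. The negative case is symmetric.

This proves the claim. Hence $F_{c(t)}$ and $F_{c'(t)}$ converge pointwise to the same frame $G$ as $t\to0^+$.

A rule with premises in $G$ has its premises in $F_{c(t)}$ for small $t$. By (i), its head lies in $F_{c'(t)}$ for small $t$, and hence in $G$. Likewise, $G$ has no bad state. So $G$ is a proof.

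Finally, $c_j(t)$ tends to $\pm\infty$ or to the rational number $p_j=y_j(g_i)/h(g_i)$, where $g_i$ is the first generator with $h>0$. The limit of the $j$-th test is accordingly constant or determined by the sign of $a_j\cdot x-p_j$. Thus $G$ is a $D$-frame of width at most $s$ with rational constants. ∎

## Appendix D. Lower Bounds (Proof of Theorem 4)

In Parts 1–3, the property is that Main never returns, and Main is empty in every frame we construct.

**Part 1.** Consider the program

$$
\begin{aligned}
&\mathrm{Sq}(0,x,2x)\leftarrow x\ge0, && \mathrm{Sq}(j+1,x,y)\leftarrow\mathrm{Sq}(j,x,z),\mathrm{Sq}(j,z,y),\\
&\mathrm{Nat}(0), && \mathrm{Nat}(y+1)\leftarrow\mathrm{Nat}(y),\\
&\mathrm{Main}\leftarrow\mathrm{Sq}(j,1,y),\mathrm{Sq}(j,1,y'),\ y<y',\ \mathrm{Nat}(y').
\end{aligned}
$$

Put $A_i=2^{2^i}$, and let $J$ be least with $A_J>n$. In frame $b\le n$, summarize Nat by $y\le b$ and Sq by

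$$
x\ge0\ \wedge\ \Big(\bigvee_{i=0}^J(j=i\wedge y=A_ix)\ \vee\ (j>J\wedge y\ge A_Jx)\Big).
$$

This summary of Sq is closed under both of its clauses. The clause for Main cannot fire: if $j\le J$ then $y=y'$, and if $j>J$ then $y'\ge A_J>n$. We obtain a bounded proof of width $2J+4=O(\log\log n)$.

Now suppose that a proof of finite width exists. Let $M$ be a common multiple of its moduli, with $M=1$ if there are none. For every $j\in\mathbb N$, the proof contains $\mathrm{Sq}(j,1,A_j)$ and $\mathrm{Nat}(A_j)$. Since it excludes Main, it excludes $\mathrm{Sq}(j,1,A_j-M)$.

Divisibility tests do not distinguish these two states of Sq. Since $A_j$ grows faster than every polynomial in $j$, any fixed polynomial has the same sign on both states for all large $j$. This is a contradiction.

**Part 2.** Replace Sq by a procedure Pow with clauses

$$\mathrm{Pow}(0,1),\qquad \mathrm{Pow}(j+1,2y)\leftarrow\mathrm{Pow}(j,y).$$

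In Main, call $\mathrm{Pow}(j,y)$ and $\mathrm{Pow}(j,y')$. Let $J$ be least with $2^J>n$, and summarize Pow by

$$\bigvee_{i=0}^J(j=i\wedge y=2^i)\ \vee\ (j>J\wedge y\ge2^J).$$

Only coordinate directions occur, and the width is $O(\log n)$. Both arguments of Part 1 apply with $2^j$ in place of $A_j$.

**Part 3.** The sequence $\lambda_b$ increases to $\sqrt2$, and $\mu_b$ decreases to $\sqrt2$. The cones in (2) therefore increase with $b$ and remain disjoint. They contain the respective base points and are closed under addition. Also, $T$ maps each cone into its successor. So they form bounded proofs of width 4.

Let $p$ be a positive integer vector of slope below $\sqrt2$. For large $b$, some positive multiple of $p$ is a nonnegative integer combination of $(1,0)$ and $T^b(1,0)$. That multiple, and all its positive integer multiples, belong to the semantics of Lo. The same holds for Hi and positive integer vectors $q$ of slope above $\sqrt2$.

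Suppose there is a rational linear proof. No nonzero rational linear form vanishes on $(1,\sqrt2)$. Choose $p$ and $q$ with slopes so close to $\sqrt2$ that the linear part of each sign test has the same sign on both.

For a sufficiently large and sufficiently divisible integer $m$, all tests agree on $mp$ and $mq$, and these points lie in the semantics of Lo and Hi, respectively. The summary of Lo then contains $mq$ as well. Hence the proof contains Main, a contradiction.

**Part 4.** Let $\Theta$ be the rotation with cosine $3/5$ and sine $4/5$. Its angle is an irrational multiple of $\pi$. Take the main procedure

$$P(1,0),\qquad P(\Theta p)\leftarrow P(p),$$

with the property $x<2$.

The squares $F_b=\Theta^b[-1,1]^2$ are rational frames of width 4. They contain the unit disc and lie within radius $\sqrt2$ of the origin. Thus they contain $\mathrm{Post}(\emptyset)$, have no bad state, and satisfy $\mathrm{Post}(F_b)=F_{b+1}$.

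Suppose $F$ is a linear proof. Its topological closure is mapped into itself by $\Theta$, and hence by every rotation about the origin. The closure contains $(1,0)$ and lies in $x\le2$. It is therefore bounded, and its boundary contains a circle of radius at least 1. But the boundary of a frame of finite linear width lies in finitely many lines. This contradiction completes the proof. ∎
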